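\documentclass[10pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\title{A short proof of the higher-order expansions\\ in the bivariate H\"usler-Reiss model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Under refined H\"usler-Reiss conditions, Hashorva, Peng and Weng obtained pointwise second- and third-order expansions for the distribution function of the maxima of a bivariate Gaussian triangular array. We give a short, self-contained proof. Splitting the exceedance event according to which component has the larger excess leads to an exact formula, and expanding this formula requires only the moments of the exponential law. At each fixed point the remainder is uniform over all correlations in $[-1,1]$. Hence the same calculation also gives their results for the independent and the completely dependent limit.

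{\bf Key Words:} H\"usler-Reiss distribution; Gaussian triangular array; asymptotic expansion; maximum of two normal variables.
\end{quote}

\section{Introduction}
For a bivariate Gaussian sample with a fixed correlation less than one, the two componentwise maxima are asymptotically independent. H\"usler and Reiss \cite{HR} showed that dependence survives when the correlation approaches one at a suitable speed. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $F_\rho$ be the bivariate normal distribution function with standard margins and correlation $\rho$. For $n\ge3$ and $\rho_n\in[-1,1]$ define $b_n>0$, $u_n$ and $\lambda_n$ by
\begin{equation}\label{bn}
n(1-\Phi(b_n))=1,\qquad u_n(z)=b_n+\frac{z}{b_n},\qquad \lambda_n=b_n\sqrt{\frac{1-\rho_n}{2}}.
\end{equation}
If $\lambda_n\to\lambda\in[0,\infty]$, then by \cite{HR}
\[
\Delta_n(x,y):=F_{\rho_n}^n(u_n(x),u_n(y))-H_\lambda(x,y)\to0,\qquad x,y\in\R,
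\]
where
\[
H_\lambda(x,y)=\exp\left(-e^{-x}\Phi\left(\lambda+\frac{y-x}{2\lambda}\right)-e^{-y}\Phi\left(\lambda+\frac{x-y}{2\lambda}\right)\right)
\]
and $H_0$, $H_\infty$ are defined by continuity.

In one dimension Nair \cite{Nair} found the corrections of orders $b_n^{-2}$ and $b_n^{-4}$ to the Gumbel limit. They are expressed through
\[
s(z)=\tfrac12(z^2+2z)e^{-z},\qquad t(z)=-\tfrac18(z^4+4z^3+8z^2+16z)e^{-z}.
\]
For $\lambda\in(0,\infty)$, Hashorva, Peng and Weng \cite{HPW} determined the term of order $b_n^{-2}$ in $\Delta_n(x,y)$ when
\begin{equation}\label{C2}
b_n^2(\lambda-\lambda_n)\to\alpha\in\R,
\end{equation}
and the term of order $b_n^{-4}$ when moreover
\begin{equation}\label{C3}
b_n^2\bigl(b_n^2(\lambda-\lambda_n)-\alpha\bigr)\to\beta\in\R.
\end{equation}
Related work treats penultimate approximations \cite{FR}, uniform convergence rates \cite{LP}, second-order expansions in other settings \cite{LWP,WL,ZP} and estimation from block maxima \cite{FHS}. A concise derivation of the first-order limit appears in \cite{MS}. We know of no proof of the third-order expansion other than the original one, and the aim of this note is to give a simpler one.

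The proof in \cite{HPW} amounts to counting first the pairs whose first component exceeds its threshold, and then those in which only the second does. The conditional probability that arises tends to $\Phi(\lambda+\frac{x-z}{2\lambda})$, where $z$ is the variable of integration. One therefore has to evaluate and combine the integrals $\int_y^\infty z^ke^{-z}\varphi(\lambda+\frac{x-z}{2\lambda})\dd z$ for $k\le4$. This takes up most of that proof, and many of the resulting terms cancel.

We sort the pairs instead by \emph{which component exceeds its threshold by more}, and we use the parameter
\begin{equation}\label{mu}
\mu_n=b_n\sqrt{\frac{1-\rho_n}{1+\rho_n}}\in[0,\infty].
\end{equation}
For $|\rho_n|<1$ the conditional probability is then exactly of the form $\Phi(a+b_n^{-2}\mu_nw)$, where $a$ does not depend on the variable of integration $w$. So $\Phi$ is expanded about a single point, and only polynomials times $e^{-w}$ are left to integrate. For fixed $x,y$ the error is uniform in $\rho_n$. This makes Slepian's and Berman's inequalities, which \cite{HPW} uses for $\lambda\in\{0,\infty\}$, unnecessary. Nair's theorem is not needed either.

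The splitting itself is classical. It gives the law of the maximum of two correlated normal variables, see \cite{Kella,NK}, and Lemma \ref{exact} below is a rescaled form of that law. The analogous decomposition of the limit distribution is also well known, see e.g.\ \cite[Section 3.1]{MS}. The quantity $\mu_n$ occurs as an auxiliary sequence in \cite{HPW} and in the assumptions of \cite{FHS}. Our contribution is to observe that together they remove the long computations.

Section \ref{sec2} states the results and Section \ref{sec3} proves them.

\section{Main Results}\label{sec2}
Throughout, $x,y\in\R$ are fixed, $b_n$ is given by \eqref{bn}, and
\[
m=\frac{x+y}{2},\qquad d=\frac{y-x}{2}.
\]
For $\mu\in(0,\infty)$ put $a_\pm=a_\pm(\mu)=\mu\pm d/\mu$ and
\begin{equation}\label{g}
g(\mu)=e^{-x}\varphi(a_+)=e^{-y}\varphi(a_-)=\frac{1}{\sqrt{2\pi}}\exp\left(-m-\frac{\mu^2}{2}-\frac{d^2}{2\mu^2}\right).
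\end{equation}
The three theorems below are those of \cite{HPW}, with the same numbering. The first two are the main ones.

\begin{theorem}\label{T1}
If \eqref{C2} holds with $\lambda\in(0,\infty)$, then $b_n^2\Delta_n(x,y)\to\kappa H_\lambda(x,y)$, where
\[
\kappa=s(x)\Phi(a_+(\lambda))+s(y)\Phi(a_-(\lambda))+\bigl(2\alpha-\lambda(\lambda^2+x+y+2)\bigr)g(\lambda).
\]
\end{theorem}

\begin{theorem}\label{T2}
If \eqref{C3} holds with $\lambda\in(0,\infty)$, then
\begin{equation}\label{third}
\lim_{n\to\infty}b_n^2\Bigl(b_n^2\Delta_n(x,y)-\kappa H_\lambda(x,y)\Bigr)=\Bigl(\tau+\tfrac12\kappa^2\Bigr)H_\lambda(x,y),
\end{equation}
where $\kappa$ is as above, $\tau=t(x)\Phi(a_+(\lambda))+t(y)\Phi(a_-(\lambda))+Q\,g(\lambda)$, and
\begin{equation}\label{Q}
\begin{split}
Q={}&2\beta+\alpha^2\bigl(\lambda-d^2\lambda^{-3}\bigr)+\alpha\bigl(2+\lambda^2-(m+\lambda^2)^2\bigr)+\tfrac14\lambda^7+\bigl(m+\tfrac14\bigr)\lambda^5\\
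&+\bigl(\tfrac32m^2+2m+1+\tfrac14d^2\bigr)\lambda^3+\bigl(m^3+3m^2+4m+4+d^2(m+1)\bigr)\lambda .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}\upshape
In \cite{HPW} the coefficient $\tau$ is left as a sum $t(x)+\tau_1+\tau_2-\tau_3$ with three long expressions $\tau_i$. The two forms agree. In $\tau_1+\tau_2-\tau_3$ the coefficient of $\Phi(a_-(\lambda))$ is $t(y)$, the coefficients of $1-\Phi(a_+(\lambda))$ add up to $-t(x)$, and those of $g(\lambda)$ add up to $Q$ after the substitution $x=m-d$, $y=m+d$. Our proofs do not use this comparison.
\end{remark}

We turn to the limits $H_\infty$ and $H_0$.

\begin{theorem}\label{T3}
(i) If $\rho_n\in[-1,0]$ for all $n$, then \eqref{third} holds with $\lambda=\infty$, $\kappa=s(x)+s(y)$ and $\tau=t(x)+t(y)$.\\
(ii) If $\rho_n=1$ for all $n$, then \eqref{third} holds with $\lambda=0$, $\kappa=s(\min(x,y))$ and $\tau=t(\min(x,y))$.
\end{theorem}

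Corollary 2.1 of \cite{HPW} bounds $\limsup b_n^2|\Delta_n(x,y)|$ in two further regimes. Those bounds follow from the exact limits below.

\begin{corollary}\label{Cor}
(i) If $\rho_n\in(0,1)$ and $(1-\rho_n)\ln n-(2+\rho_n)\ln\ln n$ is bounded below, then $\lambda=\infty$ and
\[
b_n^2\Delta_n(x,y)\to(s(x)+s(y))H_\infty(x,y).
\]
(ii) If $(1-\rho_n)(\ln n)^3\to c^2$ with $c\in[0,\infty)$, then $\lambda=0$ and
\[
b_n^2\Delta_n(x,y)\to\left(s(\min(x,y))-\frac{4c\,e^{-x}}{\sqrt{2\pi}}\mathbf 1_{\{x=y\}}\right)H_0(x,y).
\]
\end{corollary}

\section{Proofs}\label{sec3}
Write $\ve=b_n^{-2}$ and $f_n(z)=n\varphi(u_n(z))/b_n$. For $\mu\in(0,\infty)$ define
\begin{align*}
V(\mu)&=e^{-x}\Phi(a_+)+e^{-y}\Phi(a_-),\\
K(\mu)&=s(x)\Phi(a_+)+s(y)\Phi(a_-)-2(m+1)\mu g(\mu),\\
L(\mu)&=t(x)\Phi(a_+)+t(y)\Phi(a_-)+P(\mu)\mu g(\mu),
\end{align*}
where $P(\mu)=m^3+3m^2+4m+4+d^2(m+1)+\mu^2(m^2+2m+2)$. By \eqref{g}, the terms containing $g$ vanish as $\mu\to0$ and as $\mu\to\infty$. Thus $V,K,L$ extend continuously to $[0,\infty]$, and $H_\mu(x,y)=e^{-V(\mu)}$ there.

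\begin{lemma}\label{exact}
If $|\rho_n|<1$, then with $\mu=\mu_n$
\begin{equation}\label{split}
n\bigl(1-F_{\rho_n}(u_n(x),u_n(y))\bigr)=\sum_\pm\int_m^\infty f_n(w\mp d)\,\Phi(a_\pm+\ve\mu w)\dd w.
\end{equation}
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{exact}.}
Write $b=b_n$, $\rho=\rho_n$, and let $(X,Y)$ have distribution function $F_\rho$. We need the probability that the larger of $X-u_n(x)$ and $Y-u_n(y)$ is positive. Ties have probability zero. The first of the two is positive and the larger exactly when
\[
X>u_n(x)\quad\text{and}\quad Y<X+2d/b.
\]
Condition on $X=u_n(w-d)$, so that the first inequality reads $w>m$. Given $X$, the law of $Y$ is $N(\rho X,1-\rho^2)$. Since $(1-\rho)/\sqrt{1-\rho^2}=\mu/b$ and $2/\sqrt{1-\rho^2}=\mu/b+b/\mu$, the second inequality has conditional probability
\[
\Phi\left(\frac{(1-\rho)X+2d/b}{\sqrt{1-\rho^2}}\right)
=\Phi\left(\frac{\mu}{b}\Bigl(b+\frac{w-d}{b}\Bigr)+\frac db\Bigl(\frac\mu b+\frac b\mu\Bigr)\right)
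=\Phi(a_++\ve\mu w).
\]
Integration against the density $f_n(w-d)/n$ gives the term with the upper signs. Interchanging the two components keeps $m$ and replaces $d$ by $-d$, which gives the other term. \QED

\begin{lemma}\label{unif}
As $n\to\infty$, uniformly in $\rho_n\in[-1,1]$,
\begin{equation}\label{master}
n\ln F_{\rho_n}(u_n(x),u_n(y))=-V(\mu_n)+\ve K(\mu_n)+\ve^2L(\mu_n)+O(\ve^3).
\end{equation}
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{unif}.}
Let $n$ be so large that $\ve(1+|m|)\le1/2$. All implied constants in this proof depend on $x,y$ only. Suppose first that $|\rho_n|<1$ and put $\mu=\mu_n$. We expand the two factors in \eqref{split}.

We have $f_n(z)=f_n(0)e^{-z}e^{-\ve z^2/2}$, where $e^{-\ve z^2/2}=1-\ve z^2/2+\ve^2z^4/8+O(\ve^3z^6)$ for all real $z$. By \eqref{bn}, $\int_0^\infty f_n(z)\dd z=1$, whence $1/f_n(0)=1-\ve+3\ve^2+O(\ve^3)$. Therefore
\begin{equation}\label{f}
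f_n(z)=e^{-z}\left[1+\ve\Bigl(1-\frac{z^2}{2}\Bigr)+\ve^2\Bigl(\frac{z^4}{8}-\frac{z^2}{2}-2\Bigr)+O\bigl(\ve^3(1+z^6)\bigr)\right].
\end{equation}
The coefficients of $\ve$ and $\ve^2$ on the right are $s'(z)$ and $t'(z)$, so
\begin{equation}\label{tail}
\int_z^\infty f_n(v)\dd v=e^{-z}-\ve s(z)-\ve^2t(z)+O(\ve^3),\qquad z\in\{x,y\}.
\end{equation}
For $w\ge m$, Taylor's formula gives
\begin{equation}\label{Phi}
\Phi(a_\pm+\ve\mu w)=\Phi(a_\pm)+\mu\varphi(a_\pm)\Bigl(\ve w-\tfrac12\ve^2\mu a_\pm w^2\Bigr)+O(\ve^3|w|^3).
\end{equation}
To see that this is uniform in $\mu$, write the remainder as $\frac16(\ve w)^3\mu^3\varphi''(\xi)$ with $\xi$ between $a_\pm$ and $a_\pm+\ve\mu w$. The factor $\mu^3\varphi''(\xi)$ is clearly bounded for $\mu\le1$. For $\mu>1$ we have $\xi\ge\mu/2-|d|$, because $\ve w\ge-1/2$. Then $\mu\le2(|\xi|+|d|)$, and the factor is again bounded. The coefficients $\mu\varphi(a_\pm)$ and $\mu^2a_\pm\varphi(a_\pm)$ are bounded as well, by \eqref{g}.

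Insert \eqref{Phi} into \eqref{split}. The constants $\Phi(a_+)$ and $\Phi(a_-)$ are multiplied by \eqref{tail} with $z=x$ and $z=y$, respectively. In the other terms use \eqref{f} together with
\[
\varphi(a_\pm)e^{-(w\mp d)}=g(\mu)e^{m-w},\qquad a_++a_-=2\mu.
\]
Their sum over the two signs is
\[
\mu g(\mu)\int_m^\infty\Bigl[2\ve w-\ve^2\bigl(w^3+(d^2-2)w+\mu^2w^2\bigr)\Bigr]e^{m-w}\dd w+O(\ve^3),
\]
since each omitted integrand is bounded by $\ve^3e^{-w}$ times a fixed polynomial in $|w|$. The first three moments of the density $e^{m-w}$ on $(m,\infty)$ are $m+1$, $m^2+2m+2$ and $m^3+3m^2+6m+6$. So the last integral equals $2\ve(m+1)-\ve^2P(\mu)$, and
\[
n\bigl(1-F_{\rho_n}(u_n(x),u_n(y))\bigr)=V(\mu_n)-\ve K(\mu_n)-\ve^2L(\mu_n)+O(\ve^3).
\]
For fixed $n$, continuity in $\rho_n$ extends this estimate to $\rho_n=\pm1$. Its right side is bounded, so replacing $1-F_{\rho_n}$ by $-\ln F_{\rho_n}$ changes the left side by $O(1/n)$. As $1/n=1-\Phi(b_n)=O(\ve^3)$, we obtain \eqref{master}. \QED

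\noindent\textsc{Proof of Theorems \ref{T1} and \ref{T2}.}
Put $h_n=n\ln F_{\rho_n}(u_n(x),u_n(y))+V(\lambda)$. Whenever $h_n\to0$,
\begin{equation}\label{exp}
\Delta_n(x,y)=(e^{h_n}-1)H_\lambda(x,y)=\bigl(h_n+\tfrac12h_n^2+O(|h_n|^3)\bigr)H_\lambda(x,y).
\end{equation}
It remains to expand \eqref{master} about $\mu=\lambda$. From \eqref{g} and $a_\pm'=1\mp d/\mu^2$ we get
\begin{equation}\label{der}
g'=\Bigl(\frac{d^2}{\mu^3}-\mu\Bigr)g,\qquad V'=2g,\qquad K'=\bigl(m^2+d^2-2+2(m+1)\mu^2\bigr)g.
\end{equation}
For the last formula, note that the first two terms of $K$ together have derivative $(m^2+d^2+2m+2(m+1)d^2/\mu^2)g$, while $(\mu g)'=(1+d^2/\mu^2-\mu^2)g$. Next, by \eqref{bn} and \eqref{mu},
\[
\mu_n=\lambda_n(1-\ve\lambda_n^2)^{-1/2}=\lambda_n+\tfrac12\ve\lambda_n^3+\tfrac38\ve^2\lambda_n^5+O(\ve^3).
\]
Set $A=\alpha-\frac12\lambda^3$. Under \eqref{C2} we have $\mu_n=\lambda-A\ve+o(\ve)$, so Lemma \ref{unif} gives
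\[
h_n=\ve\bigl(K(\lambda)+2Ag(\lambda)\bigr)+o(\ve)=\ve\kappa+o(\ve).
\]
By \eqref{exp}, this proves Theorem \ref{T1}.

Under \eqref{C3} we have $\mu_n=\lambda-A\ve-B\ve^2+o(\ve^2)$ with $B=\beta+\frac32\alpha\lambda^2-\frac38\lambda^5$. Hence
\[
h_n=\ve\kappa+\ve^2\bigl(L-AK'+2Bg-A^2g'\bigr)(\lambda)+o(\ve^2).
\]
By \eqref{der}, the coefficient of $\ve^2$ is $t(x)\Phi(a_+(\lambda))+t(y)\Phi(a_-(\lambda))$ plus $g(\lambda)$ times
\[
\lambda P(\lambda)-A\bigl(m^2+d^2-2+2(m+1)\lambda^2\bigr)+2B+A^2\bigl(\lambda-d^2\lambda^{-3}\bigr).
\]
Substituting $A$ and $B$ turns this expression into \eqref{Q}. Thus $h_n=\ve\kappa+\ve^2\tau+o(\ve^2)$, and \eqref{exp} yields \eqref{third}. \QED

\noindent\textsc{Proof of Theorem \ref{T3}.}
In both cases the stated constants are $\kappa=K(\lambda)$ and $\tau=L(\lambda)$. By \eqref{exp}, it suffices to show that $\mu_n$ can be replaced by $\lambda$ in \eqref{master} with error $o(\ve^2)$. In (ii) we have $\mu_n=0=\lambda$. In (i) we have $\mu_n\ge b_n$, so $L(\mu_n)\to L(\infty)$, and by \eqref{der}
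\[
|V(\mu_n)-V(\infty)|+|K(\mu_n)-K(\infty)|=O\left(\int_{b_n}^\infty(1+\mu^2)\varphi(\mu)\dd\mu\right)=o(\ve^2),
\]
as required. \QED

\noindent\textsc{Proof of Corollary \ref{Cor}.}
The values of $\lambda$ follow from $b_n^2\sim2\ln n$, and in both cases $\mu_n\to\lambda$. By Lemma \ref{unif},
\[
b_n^2h_n=K(\lambda)+b_n^2\bigl(V(\lambda)-V(\mu_n)\bigr)+o(1).
\]
In view of \eqref{exp}, we only need the limit of the middle term. We find it from $V'=2g$.

(i) Since $(2+\rho_n)/(1+\rho_n)\ge3/2$, the assumption gives
\[
\frac{\mu_n^2}{2}=\frac{b_n^2}{2\ln n}\cdot\frac{(1-\rho_n)\ln n}{1+\rho_n}\ge\Bigl(\frac32+o(1)\Bigr)\ln\ln n.
\]
Hence $0\le b_n^2(V(\infty)-V(\mu_n))\le2e^{-m}b_n^2(1-\Phi(\mu_n))\le e^{-m}b_n^2e^{-\mu_n^2/2}\to0$.

(ii) Here $b_n^4\mu_n^2=b_n^6(1-\rho_n)/(1+\rho_n)\to4c^2$. By \eqref{g}, $g(0+)=(2\pi)^{-1/2}e^{-x}\mathbf 1_{\{x=y\}}$. Therefore $b_n^2(V(0)-V(\mu_n))=-2b_n^2\int_0^{\mu_n}g(\mu)\dd\mu\to-4c\,g(0+)$. \QED

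\end{document}
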